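# A Sharp Bound on Rational Delay in Energy-Efficiency Adoption under Uninsurable Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illiquidity and uninsurable risk are often cited as rational reasons to postpone an energy retrofit. This article determines how much delay they can justify. It extends the loan-financed retrofit model of Britto, Oliveira and Kleinebrahm (2026) to stochastic energy prices, uninsurable income, a borrowing limit, and general concave utility bounded above. The energy price is assumed bounded and, conditionally on the financial market, a stochastically monotone Markov process independent of income. The marginal utility of spending is assumed not to fall when energy becomes dearer. The agent's option to wait is then worth no more than that of a risk-neutral cost minimiser who counts only the minimum fuel bill. Moreover, an arbitrarily small sum compensates the agent for having to retrofit by the cost minimiser's date. The bound cannot be lowered, and the condition on marginal utility cannot be dropped. Finally, for Stone–Geary preferences and a temporary price spike, the waiting region is shown to be either empty or a band of intermediate wealth. In the second case, the poorest and the richest agents invest while those in between wait.

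## 1. Introduction

Since Hausman (1979), households have been found to demand high returns from energy-efficiency measures. One response is that this behaviour is rational. Hassett and Metcalf (1993) observed that an irreversible retrofit with uncertain savings carries an option value of waiting. Their investor is a risk-neutral cost minimiser, and the resulting premium appears too small to account for the evidence (Sanstad et al., 1995; Kim and Sims, 2016).

Real households, however, are risk averse, face borrowing limits, and can insure neither their income nor their energy bill. Sutherland (1991) argued that they rationally reject illiquid and undiversifiable investments, whereas Metcalf (1994) stressed that a retrofit is a hedge. The question is whether a fully specified household can justify more delay than the cost minimiser.

Britto, Oliveira and Kleinebrahm (2026), hereafter BOK, supply the framework in which to ask it. Their agent chooses consumption, heating, a portfolio and a retrofit date. With constant energy price and income, and Stone–Geary preferences, the agent invests once wealth exceeds a threshold. They leave three extensions open: other preferences, income risk and price risk. Uninsurable risk makes the market incomplete, and their reduction to a linear stopping problem then fails. This article treats the three extensions together and makes three contributions.

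First, we show that the cost minimiser's option value bounds that of the household, and that the cost minimiser's retrofit date is a costless deadline (Theorem 1). The retrofit must be loan-financed, the price bounded and stochastically monotone, and income linked to the price only through the financial market. Utility must be concave and bounded above and, in the smooth case, relative risk aversion must be at least the income elasticity of energy demand. Within this class, the bound is the same for every wealth level, discount rate, income process and sustainable borrowing limit.

Second, the result is sharp (Proposition 3). Stone–Geary agents come arbitrarily close to the bound. For smooth preferences with price-inelastic demand, a failure of the risk-aversion condition at a single point produces an environment in which the bound fails.

Third, uninsurable price risk overturns the single wealth threshold. In the BOK model with a temporary price spike, the waiting region is either empty or an interval with an investment region on each side (Theorem 4). The second case occurs at their parameter values.

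Real options in incomplete markets have mostly been studied for particular utility functions, and the findings point both ways. With exponential utility, unhedgeable risk hastens investment for a lump-sum payoff (Henderson, 2007; see also Grasselli, 2006), but delays it for a flow payoff (Miao and Wang, 2007). Chronopoulos et al. (2011) also find that risk aversion delays investment. A retrofit pays a flow, but one that offsets a liability which the agent continues to bear. The closest model with stochastic energy prices is that of Britto et al. (2024), who compute exercise boundaries numerically for a wealth maximiser. We know of no earlier bound for general preferences with saving, portfolio choice and borrowing limits.

Some ingredients are known. The comparison of risk aversion with the income elasticity appears in the theory of price stabilisation (Turnovsky et al., 1980). Running two processes until they meet is a standard coupling device, applied to option prices by Hobson (1998). Here we use it to show that the agent never gains from a fair bet on cheap energy. Theorem 4 uses a concavity property of the kind found by Carroll and Kimball (1996), which we prove for our setting.

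Section 2 sets up the model and Section 3 states the results. Section 4 evaluates them for a German single-family home, and Section 5 concludes. All proofs are in the appendices.

## 2. The model

### 2.1. The agent's decision problem

The agent trades a bond with rate $r>0$ and an index fund driven by a Brownian motion $B$, with market price of risk $\kappa\ge0$. Put
$$\xi_t:=\exp\left(-rt-\kappa B_t-\tfrac12\kappa^2t\right).$$
Let $\mathbb G=(\mathcal G_t)$ be a filtration satisfying the usual conditions, in which $B$ is a Brownian motion. Labour income $Y_t$ is any $\mathbb G$-progressive process with locally integrable paths, bounded below by a constant $\underline Y$. It need be neither Markovian nor hedgeable.

The energy price $P$ is càdlàg with values in $[\underline p,\overline p]\subset(0,\infty)$, and $P_0$ is deterministic. The agent's filtration $\mathbb F$ is the usual augmentation of the filtration generated by $\mathbb G$ and $P$.

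**Assumption A.** For $t'<t$, the conditional law of $P_t$ given $\mathcal G_\infty$ and the prices up to $t'$ is a kernel depending only on $P_{t'}$ and $B_{\cdot\wedge t}$. This kernel is stochastically non-decreasing in $P_{t'}$.

Thus a higher price today makes higher prices tomorrow more likely. Birth–death chains independent of $\mathbb G$ qualify. By pathwise comparison, so does any diffusion
$$dP_t/P_t=\mu(P_t)\,dt+\sigma_1(P_t)\,dB_t+\sigma_2(P_t)\,dB'_t\tag{1}$$
with Lipschitz coefficients that leaves $[\underline p,\overline p]$ invariant, where $B'$ is a Brownian motion independent of $\mathbb G$. Under Assumption A, the prices up to $t$ are independent of $\mathcal G_\infty$ given $\mathcal G_t$, so $B$ is an $\mathbb F$-Brownian motion.

The agent consumes a numeraire $x\ge\underline x\ge0$ and an energy service $s\ge\underline s\ge0$. At a stopping time $\tau\in[0,\infty]$, a retrofit raises the efficiency $\eta_t$ from $\eta>0$ to $\tilde\eta>\eta$. As in BOK, its cost $K$ is financed by a perpetual loan at rate $\rho$. Let $\pi_t$ be the sum held in the fund, multiplied by the fund's volatility. Financial wealth follows
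$$dW_t=\left(rW_t+Y_t-\rho K1_{\{t\ge\tau\}}-x_t-P_ts_t/\eta_t\right)dt+\pi_t(dB_t+\kappa\,dt),\qquad W_0=w.$$

A *plan* $(x,s,\pi,\tau)$ is $\mathbb F$-progressive, with $x$, $s$ and $\pi^2$ locally integrable. It is *admissible* if $W_t\ge\underline w$ at all times. The constant $\underline w$ is sustainable, in the sense that
$$r\underline w+\underline Y-\rho K\ \ge\ \underline x+\overline p\,\underline s/\tilde\eta .\tag{2}$$
That is, an agent at the borrowing limit who has retrofitted can always afford subsistence.

A plan yields $J=\mathbb E\int_0^\infty e^{-\delta t}U(x_t,s_t)\,dt$, where $\delta>0$ includes any hazard rate. For spending $e$ and implicit price $q=P/\eta_t$, define the indirect utility
$$v(e,q):=\max\{U(x,s):x+qs\le e\}.$$
It is $-\infty$ when $e$ is below the subsistence cost $\underline e(q):=\underline x+q\underline s$.

**Assumption B.** The function $U$ takes values in $[-\infty,0]$. It is concave, non-decreasing, upper semicontinuous, and finite for $x>\underline x$, $s>\underline s$. Moreover,
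$$v(e',q')+v(e,q)\ \ge\ v(e,q')+v(e',q)\qquad\text{for } e\le e',\ q\le q'.\tag{3}$$

For smooth $v$, Roy's identity gives
$$v_{eq}=\frac{s\,v_e}{e}\left(-\frac{e\,v_{ee}}{v_e}-\frac{e\,s_e}{s}\right).$$
Hence (3) says that relative risk aversion is at least the income elasticity of energy demand. The Stone–Geary preferences of BOK, with weight $\beta\in(0,1)$ and $\gamma>1$, have
$$v(e,q)=\left(\beta^\beta(1-\beta)^{1-\beta}q^{-\beta}\right)^{1-\gamma}\frac{(e-\underline e(q))^{1-\gamma}}{1-\gamma}.\tag{4}$$
They satisfy Assumption B, since $v_e$ increases with $q$.

For $w>\underline w$, let $F(w)$ be the supremum of $J$ over admissible plans. For a stopping time $\vartheta$, let $F^\vartheta(w)$ be the supremum under the deadline $\tau\le\vartheta$. The value of immediate investment is $G:=F^0$. It is concave, and finite by (2), hence continuous.

### 2.2. The cost-minimising benchmark

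At a fixed service level, the retrofit saves the share $\alpha:=1-\eta/\tilde\eta$ of the fuel bill. Let $b$ be a continuous non-decreasing function, and let $F_b(w)$ be the supremum of $J$ over admissible plans satisfying
$$P_ts_t/\eta\ \ge\ b(P_t)\qquad\text{for }t<\tau .$$
The leading case is the *subsistence bill* $b(p)=p\underline s/\eta$, for which $F_b=F$. A larger $b$ describes a household known to spend at least that much on fuel while it waits.

The cost minimiser gains $f(p):=\rho K-\alpha b(p)$ per unit of time by waiting. The option value of waiting is
$$\Omega:=\sup_\tau\ \mathbb E\int_0^\tau\xi_t\,f(P_t)\,dt\ \ge0 .\tag{5}$$
This is the Hassett–Metcalf problem, with traded risk valued at market prices and no premium for other risk. The reward is continuous on $[0,\infty]$ and dominated by an integrable variable, so an optimal time $\tau^\circ$ exists.

### 2.3. A temporary price spike

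To study the role of wealth, we also use the following specification. Preferences are (4) with $\underline s>0$, income $Y$ is constant, $\kappa>0$, and $\mathbb G$ is generated by $B$. The price equals $\overline p$ until an independent exponential time with rate $\nu>0$, and $\underline p$ afterwards. At subsistence demand, the retrofit pays during the spike but not after it:
$$\ell:=\alpha\overline p\,\underline s/\eta-\rho K>0,\qquad k:=(\rho K-\alpha\underline p\,\underline s/\eta)/r>0 .$$

Here we follow BOK in letting the agent borrow against all human capital, in place of a fixed limit. During the spike, the constraint is that disposable capital
$$z:=w+(Y-\rho K-\underline x-\overline p\,\underline s/\tilde\eta)/r$$
remains positive. After the spike, the agent faces the BOK problem with subsistence net present value $-k$. The fall in price raises post-retrofit human capital by $a:=(\overline p-\underline p)\underline s/(r\tilde\eta)$. We use the constants
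$$g:=1-\frac1\gamma,\qquad h:=(\eta/\tilde\eta)^{\beta g},\qquad\Theta:=(\underline p/\overline p)^{\beta(\gamma-1)},\qquad\varphi:=\frac\delta\gamma+g\Big(r+\frac{\kappa^2}{2\gamma}\Big).$$
The first three lie in $(0,1)$, and $\varphi$ is Merton's propensity to consume.

## 3. The solution

### 3.1. The bound on delay

**Theorem 1.** *In the model of Sections 2.1 and 2.2, suppose Assumptions A and B hold, and let $w>\underline w$. Then*

*(i) $F_b(w)\le G(w+\Omega)$;*

*(ii) $F_b(w)\le F^{\tau^\circ}(w+\varepsilon)$ for every $\varepsilon>0$ and every optimal time $\tau^\circ$ in (5).*

*In particular, if $b$ is the subsistence bill and $\Omega=0$, then $F=G$ at every wealth level.*

By part (i), the sum $\Omega$ is enough to make immediate investment acceptable. By part (ii), an obligation to retrofit no later than $\tau^\circ$ has zero compensating variation. Once $b$ is given, neither $\Omega$ nor $\tau^\circ$ depends on the agent's preferences or finances.

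Risk aversion alone does not give the result, since the agent remains exposed to the energy price after investing. The reason is that waiting amounts to investing and then betting that energy will be cheap. Under (3), such a bet pays when money is needed least. The work in the proof is to show that saving, trading and the borrowing limit cannot reverse this ranking.

For diffusions, the bound becomes a ceiling on the hurdle rate.

**Corollary 2.** *In Theorem 1, let $P$ follow (1) and let $b(p)=b_1p$ with $b_1>0$. Given $\overline\sigma>0$, put*
$$j:=\frac12+\sqrt{\frac14+\frac{2r}{\overline\sigma^2}},\qquad p^*:=\frac{j}{j-1}\,\frac{\rho K}{\alpha b_1}.$$
*Suppose that $\mu-\kappa\sigma_1\ge0$ and $\sigma_1^2+\sigma_2^2\le\overline\sigma^2$ below $p^*$. Then part (ii) holds with the deadline $\inf\{t:P_t\ge p^*\}$.*

The factor $j/(j-1)$ is the multiple of McDonald and Siegel (1986). Once the annual saving $\alpha b(P_t)$ reaches this multiple of the loan payment, no agent in the class has a reason to wait.

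### 3.2. Sharpness

**Proposition 3.**

*(i) Suppose Assumption A holds, income is constant, $b$ is the subsistence bill, and $0\le\Omega'<\Omega$. Fix $\gamma>1$. For every sufficiently large $w$, preferences (4) with sufficiently small $\beta>0$ give $F(w)>G(w+\Omega')$.*

*(ii) Let $U$ satisfy Assumption B apart from (3), and be $C^1$ in the interior of its domain. Suppose that near some point $(e_0,q_0)$ demand is interior and $C^1$, and $v$ is $C^2$, with*
$$v_e>0,\qquad v_{ee}<0,\qquad\partial_q(qs)>0,\qquad v_{eq}<0 .$$
*Then there is an environment with $\kappa=0$, satisfying (2) and Assumption A, together with a bill $b$ and a wealth $w$, such that $\Omega=0$ but $F_b(w)>G(w)$.*

For the subsistence bill, therefore, $\Omega$ is exactly the smallest payment that makes immediate investment acceptable to every agent in the class.

### 3.3. Two wealth thresholds

When $\Omega>0$, the decision can depend on wealth. In the model of Section 2.3, $\Omega=(\nu k-\ell)^+/(r+\nu)$ for the subsistence bill. Write $F(z)$ and $G(z)$ for the value and the value of immediate investment during the spike.

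**Theorem 4.** *In the model of Section 2.3, exactly one of the following holds.*

*(i) Immediate investment is optimal for all $z>0$.*

*(ii) There are thresholds $0<z_1<z_2<\infty$ such that immediate investment is optimal for $z<z_1$ and for $z>z_2$, whereas $F>G$ on $(z_1,z_2)$.*

*Case (i) holds if $\nu k\le\ell$. Case (ii) holds, with $F(z)>G(z)$, whenever some $z>0$ satisfies*
$$\frac{\nu\Theta z^\gamma}{\gamma-1}\left[(z+a)^{1-\gamma}-h^{-\gamma}(z+a+k)^{1-\gamma}\right]>\ell+\frac{1-h}{hg}\,\varphi z .\tag{6}$$
*In particular, if $\nu k>\ell$, then case (ii) holds for all sufficiently small $\beta$.*

The two investment regions have different causes. Rich agents invest for comfort, as in BOK. Poor agents invest for protection. They can regret the retrofit only after the spike has ended, when their marginal utility is far lower than it is now. For agents in between, neither motive outweighs the option value.

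## 4. Case study

We use the tabulated values of BOK: $r=0.025$, $\kappa=0.225$, $\delta=0.05$, $\gamma=4$, $\beta=0.007$, $\tilde\eta=5\eta$, $\rho=0.04$ and $K=120$ k€. At subsistence demand, the retrofit saves 21,024 kWh a year. All figures below are evaluations of closed-form expressions.

Corollary 2 gives the following ceilings on the required yield $\alpha b(P)/K$.

| Price volatility $\overline\sigma$ | 5% | 10% | 20% | 30% | 40% |
|---|---|---|---|---|---|
| Ceiling on the hurdle rate | 5.0% | 6.2% | 9.5% | 14.1% | 20.0% |

Under the hypotheses of the corollary, a hurdle rate of 20% thus requires an annual price volatility of at least 40%. Greater impatience, risk aversion or income risk does not relax this requirement.

Next, let the price be 0.30 €/kWh during a spike with a mean duration of two years, and 0.21 €/kWh afterwards. Then $\ell=1.51$ k€ a year, $k=15.4$ k€ and $a=18.9$ k€. In k€ a year, the two sides of (6) are 2.78 and 1.55 at $z=100$ k€. At $z=900$ k€ they are 2.23 and 1.87. By Theorem 4, every agent with disposable capital between these levels waits, while sufficiently poor and sufficiently rich agents invest at once.

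## 5. Conclusions & outlook

Under Assumptions A and B, uninsurable risk and borrowing limits do not justify postponing a loan-financed retrofit beyond the date chosen by a risk-neutral cost minimiser. Before that date, the effect of wealth need not be monotone. In particular, adoption by poor households during a price spike need not be a sign of subsidies or of error.

The hypotheses also indicate where a rational explanation of longer delays must be sought. Candidates include the absence of retrofit loans, hidden or falling costs, uncertain technical performance, and demand that may fall below the assumed bill. Two mathematical questions remain open: whether Theorem 1 survives jumps in the index fund, and whether the waiting region is an interval for general price processes.

## Appendix A. Mathematical proofs: the bound on delay

We approximate the price by a process driven by $B$ and finitely many coin tosses. In that model we replace waiting by investing and betting, and then remove the bets one at a time.

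Enlarge $\mathbb F$ to $\overline{\mathbb F}$ by revealing at time 0 a sequence of independent uniform variables, independent of everything else. Conditionally on these variables, plans and stopping times for $\overline{\mathbb F}$ are plans and stopping times for $\mathbb F$. The enlargement therefore changes neither $\Omega$ nor $F^\vartheta$, for any $\mathbb F$-stopping time $\vartheta$.

A *configuration* $(p,e,\pi,\tau_1,\tau_2)$ consists of a price process in $[\underline p,\overline p]$, a spending rate, a portfolio, and stopping times $\tau_1\le\tau_2$. The agent retrofits at $\tau_1$ and receives the extra flow $f(p_t)$ until $\tau_2$:
$$dW=\left(rW+Y-\rho K1_{\{t\ge\tau_1\}}+f(p)1_{\{\tau_1\le t<\tau_2\}}-e\right)dt+\pi(dB+\kappa\,dt).$$
Its utility is $\mathbb E\int_0^\infty e^{-\delta t}v(e_t,q_t)\,dt$, where $q_t=p_t/\eta_t$. It is *admissible* if $W\ge\underline w$ and $e\ge\underline e(q)$, and *ordinary* if $\tau_1=\tau_2$. By a measurable choice of optimal bundles, an ordinary admissible configuration with $p=P$ gives an admissible plan with the same utility.

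Two sequences of such five-tuples are *close* if, for every $T$,
$$\int_0^T\left(|p^n-\hat p^n|+|e^n-\hat e^n|+|\pi^n-\hat\pi^n|^2\right)dt+\sum_{i=1,2}|\tau_i^n\wedge T-\hat\tau_i^n\wedge T|\to0$$
in probability. This definition does not require the two dates to be ordered.

A *coin model* consists of the following:

- dates $0<t_1<\dots<t_M$;
- independent fair signs $\zeta_i$, jointly independent of $\mathcal G_\infty$, with $\zeta_i$ measurable for $\overline{\mathcal F}_{t_i}$;
- a price $p_t$ that is a function of $B_{\cdot\wedge t}$ and the coins with $t_i\le t$, and is non-decreasing in each coin.

Its filtration $\mathbb H$ is generated by $\mathbb G$ and the coins, with $\zeta_i$ revealed at $t_i$.

**Lemma 5.** *Let $e,\pi$ be $\mathbb F$-progressive, with $e$ and $\pi^2$ locally integrable, and let $\tau,\vartheta$ be $\mathbb F$-stopping times. There are coin models $(p^n,\mathbb H^n)$ and $\mathbb H^n$-adapted tuples $(p^n,e^n,\pi^n,\tau^n,\vartheta^n)$ close to the constant sequence $(P,e,\pi,\tau,\vartheta)$.*

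*Proof.* Fix $n$ and put $u_i=i2^{-n}$. For $1\le i\le n2^n$, apply the randomised probability integral transform (Rüschendorf, 2009) to the conditional law of $P_{u_i}$ in Assumption A, with $t'=u_{i-1}$. This gives independent uniform variables $\upsilon_i$, jointly independent of $\mathcal G_\infty$, with $\upsilon_i$ measurable for $\overline{\mathcal F}_{u_i}$.

The price $P_{u_i}$ is the conditional quantile at level $\upsilon_i$, which is non-decreasing in $\upsilon_i$ and in $P_{u_{i-1}}$. By induction, $P_{u_i}$ is a function of $B_{\cdot\wedge u_i}$ and the binary digits of $\upsilon_1,\dots,\upsilon_i$, non-decreasing in every digit.

Take the first $l$ digits of each $\upsilon_i$ as coins, revealed at distinct dates in $(u_i,u_{i+1})$. For $0\le i\le n2^n$ and $t\in[u_{i+1},u_{i+2})$, let $p_t$ be $P_{u_i}$ averaged over the discarded digits. Put $p_t=P_0$ at all other times. This is a coin model. Let $l\to\infty$ and then $n\to\infty$. By martingale convergence and the càdlàg property, $p\to P$ in the required sense.

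The processes $e$ and $\pi$ are limits of bounded step processes, and $\tau,\vartheta$ are limits of finitely valued stopping times. After a small delay, each of the finitely many variables involved is measurable for $\mathcal G_u\vee\sigma(P_t:t\le u)$, with $u$ dyadic and strictly earlier than the date at which the variable is used. By martingale convergence, first in $l$ and then in $n$, such a variable is a limit of variables measurable for $\mathcal G_u$ and the coins of the $\upsilon_i$ with $u_i\le u$. For a stopping time, approximate its level sets in this way and stop at the first date whose approximating event occurs. A diagonal sequence gives the claim. ∎

**Lemma 6.** *Let a sequence of configurations be admissible from $w$, with finite utilities $J^n$. Let a second sequence, marked by hats, be close to it and adapted to filtrations $\mathbb G\subset\mathbb H^n\subset\overline{\mathbb F}$. Let $\varsigma^n$ be $\mathbb H^n$-stopping times tending to infinity in probability, and let $\varepsilon>0$.*

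*Then there are $\mathbb H^n$-configurations, admissible from $w+\varepsilon$, with utility at least $J^n-\varepsilon$ for large $n$. They have price $\hat p^n$ and dates $\hat\tau^n_i\wedge\sigma^n$, for some stopping times $\sigma^n\le\varsigma^n$.*

*Proof.* Put $c=r\varepsilon/2$. Implicit prices lie in a compact interval $[\underline q,\overline q]\subset(0,\infty)$, so there is a constant $C$ with $v(e,q)\ge-C$ whenever $e\ge\underline e(q)+c$. There is also $d>0$ such that
$$v(e'+c,q')\ge v(e,q)-\varepsilon\delta/3\qquad\text{if } e'\ge e-d,\ |q'-q|\le d .\tag{A1}$$
To see this, choose $E$ with $v(E,\overline q)\ge\sup U-\varepsilon\delta/3$. For $e\ge E$, (A1) holds once $d\le c$. For $e\le E$, every affordable bundle has $s\le E/\underline q$, and so remains affordable once $d(1+E/\underline q)\le c$.

Choose $T$ with $Ce^{-\delta T}/\delta\le\varepsilon/3$. Run the second configuration from $w+\varepsilon$, with spending changed to $\max\{\hat e^n,\underline e(\hat q^n)\}+c$. Since $e^n\ge\underline e(q^n)$, this maximum differs from $e^n$ by at most $|\hat e^n-e^n|+\underline s|\hat q^n-q^n|$. The resulting wealth therefore exceeds that of the first configuration by
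$$\varepsilon e^{rt}-\tfrac\varepsilon2(e^{rt}-1)+o(1)\ \ge\ \varepsilon+o(1),$$
uniformly on $[0,T]$ in probability.

Let $\sigma^n$ be the minimum of $T$, $\varsigma^n$ and the first time that this wealth reaches $\underline w+\varepsilon/2$. Then $\mathbb P(\sigma^n=T)\to1$. From $\sigma^n$ on, retrofit, end the extra flow, hold only the bond, and spend $c$ above subsistence. By (2), wealth stays at or above $\underline w+\varepsilon/2$.

The new utility rate is always at least $-C$, and the old one is at most zero. On $[0,T]$, (A1) applies outside a set whose $dt\otimes\mathbb P$ measure tends to zero. The loss is thus at most $2\varepsilon/3+o(1)$. ∎

The next lemma is the central step.

**Lemma 7.** *In a coin model, take an ordinary configuration with retrofit date $\tau$, whose wealth in addition jumps by $-D_i\zeta_i$ at each $t_i$. Suppose that $D_i\ge0$ depends only on $\mathcal G_{t_i}$ and the earlier coins, and vanishes unless $\tau<t_i$. If this configuration is admissible from $w$, then so is some ordinary configuration without jumps, with the same retrofit date and at least the same utility.*

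*Proof.* By induction, it suffices to remove the last bet, say at $t_i$, without changing anything before $t_i$. An $\mathbb H$-adapted process is a finite family of $\mathbb G$-adapted processes, indexed by the values of the coins. Fix all coins except $\zeta_i$, and mark its two values by superscripts $\pm$.

We change nothing outside the event $\{\tau<t_i\}$, which is common to both copies. On this event both copies have retrofitted and have the same income. Moreover, $q^-\le q^+$ and $W^\pm_{t_i}=W_{t_i-}\mp D_i$.

Start two new wealth processes $\check W^\pm$ from $W_{t_i-}$. Give both the portfolio $(\pi^-+\pi^+)/2$. With $\bar e=(e^-+e^+)/2$, let them spend
$$\check e^\pm=\bar e\quad\text{if }e^-\ge e^+,\qquad\check e^\pm=e^\pm\quad\text{otherwise.}$$
Then $\check W^-+\check W^+=W^-+W^+$. The gap $\check\Delta=\check W^--\check W^+$ starts at zero and satisfies
$$d\check\Delta=\left(r\check\Delta+\max\{e^+-e^-,0\}\right)dt,$$
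so it is non-negative. The original gap $\Delta=W^--W^+$ starts at $2D_i\ge0$. It is continuous, because no later bets remain.

Let $\sigma$ be the first time $t\ge t_i$ with $\check\Delta_t\ge\Delta_t$. Before $\sigma$, both new wealths lie in $[W^+,W^-]$ and hence respect the borrowing limit. If $\sigma<\infty$, then $\check W^\pm_\sigma=W^\pm_\sigma$, and each copy resumes its original controls. At time $t$, this construction uses only $\mathcal G_t$ and coins already revealed, so it is adapted.

Spending changes only when $e^-\ge e^+$. In that case $\bar e\ge e^+\ge\underline e(q^\pm)$, so subsistence is met. If the original utility rates are finite, (3) and concavity give
$$v(\bar e,q^+)-v(e^+,q^+)\ \ge\ v(\bar e,q^-)-v(e^+,q^-)\ \ge\ v(e^-,q^-)-v(\bar e,q^-).$$
Thus the sum of the two utility rates does not fall, which is also true if it was $-\infty$. Since $\zeta_i$ is fair and independent of $\mathcal G_\infty$ and the other coins, expected utility does not fall. ∎

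*Proof of Theorem 1.* Put $(\vartheta,\Omega^*)=(0,\Omega)$ for part (i) and $(\vartheta,\Omega^*)=(\tau^\circ,0)$ for part (ii). Take a plan counted in $F_b(w)$, with retrofit date $\tau$ and finite utility $J$. Fix $\varepsilon>0$.

*(a) Waiting as an extra flow.* Set $\tau_1=\tau\wedge\vartheta$ and $\tau_2=\tau$, and reduce spending by $\alpha b(P_t)$ on $[\tau_1,\tau_2)$. The resulting configuration has the original wealth process. The original bundle remains affordable, since its cost has fallen by $\alpha P_ts_t/\eta\ge\alpha b(P_t)$. Its utility is therefore at least $J$. Apply Lemma 5 to its spending and portfolio and to $\tau,\vartheta$. In part (i), take $\vartheta^n=0$.

*(b) The benchmark in the coin model.* In the filtration generated by $B$ and the coins, let $\Omega^n_t$ be the càdlàg version of
$$\operatorname*{ess\,sup}_{\sigma\ge t}\ \xi_t^{-1}\,\mathbb E_t\int_t^\sigma\xi_u f(p^n_u)\,du .$$
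It is bounded and non-negative. It is non-increasing in each revealed coin: with those coins fixed, the stopping problems have the same stopping times and ordered rewards, because $f$ is non-increasing.

The process $\xi\Omega^n+\int\xi f(p^n)\,dt$ is a supermartingale. It remains one in $\mathbb H^n$, since future increments of $B$ and future coins are independent of $\mathcal H^n_t$. The Doob–Meyer decomposition and Brownian martingale representation between the coin dates give
$$d\Omega^n=\left(r\Omega^n-f(p^n)\right)dt+\psi\,(dB+\kappa\,dt)-dA-d\Big(\sum_{t_i\le t}d_i\zeta_i\Big).\tag{A2}$$
Here $A$ is non-decreasing, and $d_i\ge0$ is half the difference between the values of $\Omega^n_{t_i}$ at $\zeta_i=-1$ and at $\zeta_i=1$.

Since $\mathbb E\int_0^\infty\xi|f(p^n)-f(P)|\,dt\to0$, we have $\limsup\Omega_0^n\le\Omega$. In part (ii), optional sampling and the optimality of $\tau^\circ$ further give
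$$\mathbb E\left[\xi_{\vartheta^n}\Omega^n_{\vartheta^n};\ \vartheta^n<\infty\right]\le\Omega^n_0-\mathbb E\int_0^{\vartheta^n}\xi f(p^n)\,dt\le o(1).$$
Let $\varsigma^n=\vartheta^n$ on $\{\vartheta^n<\infty,\ \Omega^n_{\vartheta^n}>\Omega^*+\varepsilon\}$, and $\varsigma^n=\infty$ otherwise. In both parts, $\varsigma^n\to\infty$ in probability.

Apply Lemma 6 with hatted dates $\tau^n\wedge\vartheta^n$ and $\tau^n$. For large $n$, we obtain configurations in the coin models that are admissible from $w+\varepsilon$ and have utility at least $J-\varepsilon$. Their dates satisfy $\tau^n_1\le\vartheta^n$. On $\{\tau^n_1<\tau^n_2\}$ we have $\tau_1^n=\vartheta^n<\varsigma^n$, and hence $\Omega^n_{\tau_1^n}\le\Omega^*+\varepsilon$.

*(c) Replacing the flow by bets.* Open a side account with $X_0=\Omega^*+\varepsilon$ and
$$dX=rX\,dt+1_{\{\tau^n_1<t\le\tau^n_2\}}\Big[-f(p^n)\,dt+\psi\,(dB+\kappa\,dt)-d\Big(\sum_{t_i\le t}d_i\zeta_i\Big)\Big].$$
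If $\tau_1^n<\tau_2^n$, then (A2) gives $X\ge\Omega^n$ between these dates. Hence $X\ge0$ at all times.

Adding this account to wealth cancels the extra flow. What remains is an ordinary configuration with unchanged spending and with bets $D_i=d_i1_{\{\tau^n_1<t_i\le\tau^n_2\}}$. Lemma 7 removes the bets. We obtain an ordinary configuration with retrofit date $\tau_1^n$, admissible from $w+\Omega^*+2\varepsilon$, and with utility at least $J-\varepsilon$.

*(d) Return to the true price.* Replace $p^n$ by $P$ and $\tau_1^n$ by $\tau_1^n\wedge\vartheta$. The new sequence is close to the old one, because $\tau_1^n\le\vartheta^n$. Lemma 6, applied in $\overline{\mathbb F}$ with $\varsigma^n=\infty$, gives
$$F^\vartheta(w+\Omega^*+3\varepsilon)\ge J-2\varepsilon .$$
As $F^\vartheta$ is non-decreasing, it follows that $F^\vartheta(w+\Omega^*+\varepsilon')\ge F_b(w)$ for every $\varepsilon'>0$. This proves part (ii). Part (i) follows from the continuity of $G$. ∎

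*Proof of Corollary 2.* Define
$$V(p)=\frac{\rho K-\alpha b_1p}{r}+\frac{\rho K}{r(j-1)}\Big(\frac p{p^*}\Big)^j\quad\text{for }p<p^*,\qquad V(p)=0\quad\text{for }p\ge p^* .$$
This function is $C^1$, convex, non-increasing and non-negative. Below $p^*$ it solves $\frac12\overline\sigma^2p^2V''-rV+f=0$, and $f<0$ from $p^*$ on. By Itô's formula and the bounds on the coefficients, $\xi V(P)+\int\xi f(P)\,dt$ is a supermartingale. With $\vartheta=\inf\{t:P_t\ge p^*\}$, optional sampling gives $\mathbb E\int_{\tau^\circ\wedge\vartheta}^{\tau^\circ}\xi f(P)\,dt\le0$. So $\tau^\circ\wedge\vartheta$ is also optimal in (5), and Theorem 1(ii) applies to it. ∎

*Proof of Proposition 3.* *Case (i).* The prefactor in (4) tends to 1 as $\beta\to0$, uniformly over the relevant $q$. It therefore suffices to prove the strict inequality for $\beta=0$.

Let $\mathcal M(z)=\varphi^{-\gamma}z^{1-\gamma}/(1-\gamma)$ be Merton's value. Its optimal consumption $c_t$ is proportional to $z$ and satisfies $e^{-\delta t}c_t^{-\gamma}=\mathcal M'(z)\xi_t$. Let $y^\tau_t$ be income net of subsistence and loan payments when the retrofit date is $\tau$. This process is bounded. With $I^\tau=\mathbb E\int_0^\infty\xi y^\tau dt$, we have $I^{\tau^\circ}=I^0+\Omega$.

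Choose $C\ge\underline w$ with $rC+y^{\tau^\circ}\ge0$, and put $z=w-C$. Retrofit at $\tau^\circ$, keep $C$ in the bond, follow Merton's plan from $z$, and consume $rC+y^{\tau^\circ}_t$ in addition. By dominated convergence, the utility $J$ of this plan satisfies
$$\frac{J-\mathcal M(z)}{\mathcal M'(z)}\to C+I^0+\Omega\qquad(z\to\infty).$$
On the other hand, the budget inequality and concavity give
$$G(w+\Omega')\le\mathcal M(w+\Omega'+I^0)\le\mathcal M(z)+\mathcal M'(z)(C+I^0+\Omega').$$
The claim follows.

*Case (ii).* Take $\kappa=0$, $r=\delta$, $\tilde\eta=1$, $Y=\rho K+e_0$ and $w=0$, with equality in (2). The price is $q_0$ until $T=(\log2)/r$. It then moves permanently to $q_0\pm\varepsilon$, with equal probabilities and independently of $\mathbb G$. For small $\varepsilon$, the implicit function theorem gives $d=o(\varepsilon)$ such that
$$y_0:=v_e(e_0+d,q_0)=\tfrac12(y_-+y_+),\qquad y_\pm:=v_e(e_0-d,q_0\pm\varepsilon).$$

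Consider an immediate investor who holds only the bond, and spends $e_0+d$ before $T$ and $e_0-d$ afterwards. Wealth stays between $0$ and $-d/r$, so this plan is admissible for small $\varepsilon$. Its marginal utility $y_t$ is a bounded positive martingale independent of $B$. Every admissible plan with $\tau=0$ therefore satisfies $\mathbb E\int e^{-rt}y_t(e_t-e_0)\,dt\le0$, with equality for this plan. By concavity, the plan attains $G(0)$.

For small $\varepsilon$, the hypotheses give $y_->y_0$, and the plan's three fuel bills satisfy $b_-<b_0<b_+$. Fix such an $\varepsilon$. Let $b$ interpolate these bills, divided by $1-\alpha$, and set
$$\rho K=\frac{\alpha}{1-\alpha}\,\frac{2b_0+b_-}{3}.$$
Then $f(q_0)=-\phi$, $f(q_0-\varepsilon)=2\phi$ and $f(q_0+\varepsilon)<0$, where $\phi=\alpha(b_0-b_-)/(3(1-\alpha))$. The best alternative to immediate investment in (5) is to wait until $T$ and invest only at the high price. It yields $(-\phi/2+2\phi/4)/r=0$, so $\Omega=0$.

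Let the agent use this waiting rule, keep the service path of the plan above, and add $f(P_t)$ to numeraire consumption while waiting. Wealth is unchanged, and the bill before the retrofit equals $b(P_t)$. Since $U_x=v_e$ at an interior optimum, the gain over $G(0)$ is $\phi(y_--y_0)/(2r)+o(\alpha)$. This is positive for small $\alpha$. ∎

## Appendix B. Mathematical proofs: the price spike

Let $c$ denote spending above subsistence. Normalise utility so that it equals $u(c)=c^{1-\gamma}/(1-\gamma)$ for an agent who has retrofitted, during the spike. By (4), utility is multiplied by $h^{-\gamma}$ before the retrofit and by $\Theta$ after the spike.

Put $n=z+a$. After the spike, an agent who has retrofitted has value $G_L(n)=\Theta\mathcal M(n)$. Let $F_L(n)$ be the value of an agent with the same financial wealth who has not, and put $D=F_L-G_L$. The threshold $n^*$ below is that of BOK. What we need in addition is the shape of $D$.

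**Lemma 8.** *The function $D$ is continuous. There is $n^*>0$ such that $D>0$ on $(0,n^*)$ and $D=0$ on $[n^*,\infty)$. On $(0,n^*)$, $\log D$ is concave in $\log n$. Moreover, $F_L<0$ and*
$$\Theta\left(h^{-\gamma}\mathcal M(n+k)-\mathcal M(n)\right)\le D(n)\le kG_L'(n).\tag{B1}$$

*Proof.* After the spike the market is complete. Put $X_t=(e^{\delta t}\xi_t)^{-1/\gamma}$, so that $\mathbb E_t\int_t^\infty\xi X\,ds=\xi_tX_t/\varphi$. For a retrofit date $\tau$, set $\omega=\mathbb E[\xi_\tau X_\tau]$ and $\omega'=\mathbb E[\xi_\tau]$, with both integrands zero on $\{\tau=\infty\}$.

By the martingale method (Cox and Huang, 1989), optimal spending is proportional to $X_t/h$ before $\tau$ and to $X_t$ afterwards. Its present value is $n+k-k\omega'$. The resulting utility is
$$\Theta\Big(\frac{1-(1-h)\omega}{h}\Big)^{\gamma}\mathcal M(n+k-k\omega').$$
Let $i>1$ be the exponent for which $\xi X^i$ is a martingale, and put $m=i/(i-1)$. Hölder's inequality gives $\omega'\ge\omega^m$. Equality holds for the first passage of $X$ to any level in $[1,\infty]$, and these times realise every $\omega\in[0,1]$. Hence $F_L=G_Le^{-L}$, where
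$$L(n)=\max_{0\le\omega\le1}\left[(\gamma-1)\log\Big(1+\frac{k(1-\omega^m)}n\Big)-\gamma\log\frac{1-(1-h)\omega}h\right].$$
Continuity and $F_L<0$ follow. The choice $\omega=0$ gives the lower bound in (B1). The upper bound follows from $F_L(n)\le G_L(n+k)$ and concavity.

Define
$$N=gm\,\omega^{m-1}\Big(\frac1{1-h}-\omega\Big),\qquad y=\frac{1-\omega^m}N,\qquad\chi=\frac{m-1}m(\omega^{-m}-1).$$
The derivative of the maximand has the sign of $n-n(\omega)$, where $n(\omega)=kN(1-y)$. In the variable $t=-\log(1-\omega^m)$, differentiation gives
$$\frac{d\log N}{dt}=\chi-gy,\qquad\frac{d\log y}{dt}=-(1+\chi-gy).$$
So $y$ is strictly decreasing wherever $y\le1$. As $y(0+)=\infty$ and $y(1)=0$, the set $\{y<1\}$ is an interval $(\omega_0,1]$. In its interior,
$$-\frac{d\log n(\omega)}{d\log y}=\frac1{1-y}-\frac1{1+\chi-gy}>0 .$$
Thus $n(\omega)$ increases on this interval from $0$ to $n^*:=kN(1)$.

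The last expression increases in $\chi$ and, since $g<1$, in $y$. Both $\chi$ and $y$ decrease in $\omega$. So $\log n(\omega)$ is a decreasing concave function of $\log y$. Its inverse is then decreasing and concave too.

For $n\ge n^*$ the maximiser is $\omega=1$, and $L=0$. For $n<n^*$ it solves $n(\omega)=n$, and the envelope theorem gives $dL/d\log n=-(\gamma-1)y$. As a function of $\log n$, $L$ is therefore the tail integral of a log-concave function, and is itself log-concave (Prékopa, 1973). Finally, $D=|G_L|(1-e^{-L})$, and $t\mapsto\log(1-\exp(-e^t))$ is increasing and concave. This proves the claim. ∎

Integrating over the end of the spike gives
$$F(z)=\sup_{c,\pi,\tau}\mathbb E\left[\int_0^\tau e^{-(\delta+\nu)t}\left(h^{-\gamma}u(c_t)+\nu F_L(Z_t+a)\right)dt+e^{-(\delta+\nu)\tau}G(Z_\tau)\right],\tag{B2}$$
where $dZ=(rZ-\ell-c)\,dt+\pi(dB+\kappa\,dt)$ and $Z>0$. The function $G$ is the value of the analogous problem without stopping, with running reward $u(c)+\nu G_L(Z+a)$ and without the term $\ell$.

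Put $\lambda_0=(\varphi+\nu/\gamma)^{-1}$ and $\nu'=\nu\Theta\varphi^{-\gamma}/\gamma$. Let $\lambda_1$ be the positive solution of
$$1/\lambda_1+\nu'\lambda_1^{-\gamma}=1/\lambda_0 .$$
Since $0<\Theta<1$, we have $\lambda_0<\lambda_1\le1/\varphi$.

**Lemma 9.** *The function $G$ is smooth and solves*
$$-(\delta+\nu)G-\frac{(G')^g}g+rzG'-\frac{\kappa^2(G')^2}{2G''}+\nu G_L(z+a)=0 .\tag{B3}$$
*Optimal spending $c=(G')^{-1/\gamma}$ satisfies $z\le\lambda_1c\le z+a$, and $\log c$ is concave in $\log(z+a)$. Each of $-G$, $zG'$, $-z^2G''$ and $(G')^g$ lies between two positive multiples of $z^{1-\gamma}$.*

*Proof.* We construct the inverse $z(c)$ of the spending rule as a solution of
$$\Sigma c^2z''+\mu(\varrho)\,cz'-rz+c=0,\tag{B4}$$
where
$$\Sigma=\frac{\kappa^2}{2\gamma^2},\qquad\varrho=\frac c{z+a},\qquad\mu(\varrho)=r-\frac1{\lambda_0}+\nu'\varrho^\gamma .$$

*(a) Existence.* The left side of (B4) is non-negative for $z=\lambda_0c$ and non-positive for $z=\lambda_1c$. It is linear in $z'$, so Nagumo's condition holds. The theorem on ordered lower and upper solutions (De Coster and Habets, 2006) gives a solution between these two functions on each compact interval. A diagonal argument gives a smooth solution on $(0,\infty)$ with $\lambda_0c\le z\le\lambda_1c$.

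In the variable $x=\log c$, the bounded function $z/c$ solves a linear second-order equation with bounded coefficients. Its first two derivatives are therefore bounded. Hence $\lambda:=z'$ and $\lambda_x$ are bounded.

*(b) The bounds $\lambda_0\le\lambda\le\lambda_1$.* Suppose $z'<0$ on a maximal interval. Its endpoints lie in $(0,\infty)$, by the bounds on $z$. Equation (B4) gives $rz-c\le0$ at the left endpoint and $rz-c\ge0$ at the right one. This is impossible, because $rz-c$ strictly decreases in between. Thus $\lambda\ge0$.

Differentiating (B4), and using $\varrho_x=\varrho(1-\lambda\varrho)$, gives
$$\Sigma\lambda_{xx}+(\Sigma+\mu)\lambda_x+\Gamma=0,\qquad\Gamma=1-\frac\lambda{\lambda_0}+\nu'\lambda\varrho^\gamma(1+\gamma-\gamma\lambda\varrho).\tag{B5}$$
As $\lambda$ is bounded, there is a sequence along which $\lambda\to\sup\lambda$, $\lambda_x\to0$ and $\limsup\lambda_{xx}\le0$. Along it, $\liminf\Gamma\ge0$. Maximising over $\varrho$ shows that $\Gamma\le1-\lambda/\lambda_0+\nu'\lambda^{1-\gamma}$. Hence $\sup\lambda\le\lambda_1$.

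Along a corresponding sequence for the infimum, $\limsup\Gamma\le0$. If $0\le\lambda<\lambda_0$, then $\lambda\varrho\le1$ and so $\Gamma\ge1-\lambda/\lambda_0$. Hence $\inf\lambda\ge\lambda_0$.

*(c) The bound $\lambda_1c\le z+a$.* The function $d=\lambda_1c-z$ is non-negative and non-decreasing. Suppose it exceeds $a$ somewhere. From that point on, $\varrho>1/\lambda_1$. With $\mu_1=\mu(1/\lambda_1)=r-1/\lambda_1$, we then have
$$\Sigma c^2d''+\mu_1cd'-rd=(\mu(\varrho)-\mu_1)\,cz'\ge0 .$$
The polynomial $\Sigma i(i-1)+\mu_1i-r$ has roots $i_-<0$ and $i_+>1$. The positive function $y=d_x-i_-d$ satisfies $y_x\ge i_+y$, so it grows at least like $c^{i_+}$. This contradicts $y=O(c)$. Hence $\varrho\le1/\lambda_1$. It follows that $\lambda\varrho\le1$, and that $\varrho$ is non-decreasing.

*(d) Monotonicity of $\lambda$.* Suppose $\lambda_x<0$ on a maximal interval. By (B5), $\Gamma\ge0$ at a finite left endpoint and $\Gamma\le0$ at a finite right endpoint. At an infinite endpoint, $\lambda$ and $\varrho$ converge, so $\Gamma$ converges. Since $\lambda_{xx}$ is bounded, $\lambda_x\to0$ there, and (B5) forces $\Gamma\to0$.

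However, $\Gamma/\lambda$ is strictly decreasing in $\lambda$, and is non-decreasing in $\varrho$ where $\lambda\varrho\le1$. It therefore increases strictly along the interval, a contradiction. So $\lambda$ is non-decreasing, and hence so is $d\log(z+a)/d\log c=\lambda\varrho$. This is the asserted concavity.

*(e) Verification.* Define $\hat G(z)=-\int_z^\infty c(z')^{-\gamma}dz'$. The comparisons with $z^{1-\gamma}$ follow from (a) and (b). Insert $\hat G$ into the left side of (B3) and differentiate with respect to $c$. The result is $\gamma c^{-\gamma-1}$ times the left side of (B4). The residual in (B3) is thus constant. It vanishes at infinity, and hence everywhere.

For an admissible strategy, $Z+\varepsilon$ is the capital that corresponds to spending $c+r\varepsilon$, and $\hat G(Z+\varepsilon)$ is bounded. Itô's formula, localisation and monotonicity of the rewards give $G(z)\le\hat G(z+\varepsilon)$.

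Conversely, the feedback controls $c(z)$ and $\pi=\kappa c\lambda/\gamma$ are smooth and $O(z)$, so they keep $Z$ positive and finite. Under them, Itô's formula and $\hat G\le0$ show that the expected reward up to each localising time is at least $\hat G(z)$. Monotone convergence gives $G\ge\hat G$. Hence $G=\hat G$. ∎

*Proof of Theorem 4.* For $\Phi\in C^2$ with $\Phi'>0>\Phi''$, the operator associated with waiting in (B2) is
$$\mathcal H\Phi=-(\delta+\nu)\Phi-\frac{(\Phi')^g}{hg}+(rz-\ell)\Phi'-\frac{\kappa^2(\Phi')^2}{2\Phi''}+\nu F_L(z+a).$$
The argument with $Z+\varepsilon$ in the preceding proof shows that
$$G\le\Phi\le0\ \text{ and }\ \mathcal H\Phi\le0\quad\Longrightarrow\quad F\le\Phi .\tag{B6}$$
Let $\mathcal C=\{F>G\}$.

*(a) The local gain from waiting.* By (B3),
$$\mathcal HG=\nu D(z+a)-\ell c^{-\gamma}-\frac{1-h}{hg}\,c^{1-\gamma}.\tag{B7}$$
The function $-\log\big(\ell c^{-\gamma}+\frac{1-h}{hg}c^{1-\gamma}\big)$ is increasing and concave in $\log c$. By Lemma 9, it is concave in $\log(z+a)$. By Lemma 8, so is $\log D$ where $D>0$. Hence $I:=\{\mathcal HG>0\}$ is an interval.

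If $I$ is empty, (B6) with $\Phi=G$ gives case (i). Suppose $I$ is not empty. From $z\in I$, use the controls that attain $\mathcal HG$ and invest on leaving a small neighbourhood of $z$. Itô's formula gives $F(z)>G(z)$, so $I\subset\mathcal C$.

*(b) Investment at both extremes.* Let $\theta_0=\inf_{z>0}F_L(z+a)/G_L(z+a)$. This is positive by Lemma 8, since $a>0$. For a constant $\theta\in[\theta_0,1]$, (B3) gives
$$\mathcal H(\theta G)+\ell\theta G'=-\frac{(G')^g}g\Big(\frac{\theta^g}h-\theta\Big)+\nu(F_L-\theta G_L).$$
Here $\theta^g/h-\theta\ge\theta_0(1/h-1)>0$. The last term is non-positive when $\theta=\theta_0$. For every $\theta$, it is at most $\nu D(z+a)$, which is bounded and vanishes for large $z$. There are therefore $C>0$ and a compact set $\mathcal K\subset(0,\infty)$ such that the right side is at most $-Cz^{1-\gamma}$ whenever $\theta=\theta_0$ or $z\notin\mathcal K$.

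Choose a smooth function $\Xi$ with values in $[\theta_0,1]$, equal to $\theta_0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $\theta(z)=\Xi(\varepsilon\log z)$ and $\Phi=\theta(z)G$. By Lemma 9, uniformly in $z$,
$$\Phi'=\theta G'\,(1+O(\varepsilon)),\qquad\Phi''=\theta G''\,(1+O(\varepsilon)).$$
For small $\varepsilon$ we have $\theta=\theta_0$ on $\mathcal K$, and so
$$\mathcal H\Phi\le\mathcal H\Phi+\ell\Phi'\le(-C+O(\varepsilon))\,z^{1-\gamma}\le0 .$$
By (B6), $F\le\Phi$. As $\Phi=G$ near zero and near infinity, $\mathcal C$ lies in a compact subset of $(0,\infty)$.

*(c) The waiting region is an interval.* Let $z_0\notin\mathcal C$. Then $z_0\notin I$, so $\mathcal HG\le0$ on one whole side of $z_0$. Take $z$ on that side. By (b), there is $z_0'\notin\mathcal C$ such that $z$ lies between $z_0$ and $z_0'$.

For any strategy started at $z$, let $\sigma$ be the exit time from the interval between these two points. On $\{\sigma<\tau\}$, the conditional reward after $\sigma$ is at most $F(Z_\sigma)=G(Z_\sigma)$. Itô's formula up to $\sigma\wedge\tau$ then bounds the total reward by $G(z)$. Thus $\mathcal C$ lies entirely on one side of each point outside it, and so is an interval. Together with (a) and (b), this gives case (ii).

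*(d) The parameter conditions.* By Lemma 9 and the definition of $\lambda_1$,
$$c^\gamma G_L'(z+a)\le\Theta(\varphi\lambda_1)^{-\gamma}=\frac\gamma\nu\Big(\frac1{\lambda_0}-\frac1{\lambda_1}\Big)\le1 .$$
So (B1) and (B7) give $\mathcal HG\le(\nu k-\ell)c^{-\gamma}$, and $I$ is empty if $\nu k\le\ell$.

Next, $c\ge z/\lambda_1\ge\varphi z$. Together with the lower bound in (B1), this shows that (6) implies $z\in I$.

Finally, at $\beta=0$ we have $h=\Theta=1$. The right side of (6) is then $\ell$, and the left side tends to $\nu k$ as $z\to\infty$. If $\nu k>\ell$, then (6) holds for some $z$ at $\beta=0$. By continuity, it holds at that $z$ for all small $\beta>0$. ∎
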